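# Matching Exponential Step Size Bounds for a Decentralized Primal-Dual BFGS Method with Small Dual Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the decentralized primal-dual quasi-Newton method (DPDM) of Wang, Wu and Zhang, and its multi-step version (GDPDM), on smooth strongly convex problems. Their linear rate assumes that the local BFGS matrices stay bounded, and their step sizes depend on the assumed bounds. We determine how large these bounds can be. Let $M$ be a Lipschitz constant of the Hessians and let $R$ bound the initial primal-dual error. On every connected network, we prove linear convergence without the assumption when the primal step size $\beta$ and the relaxation parameter are at most $e^{-C(1+MR)}$ and the dual step size satisfies $\gamma\le\delta\beta$. Conversely, consider zero relaxation, two variables, any condition number above one, and a balanced network such as a single edge or an even cycle. For all $\beta\le\delta$ and $\gamma\le\delta\beta$, we construct a problem on which the iterates are unbounded. When $\gamma=\beta/\ln(1/\beta)$, this problem has $MR=O(\ln(1/\beta))$. In this setting, the threshold below which all primal step sizes are safe for all $\gamma\le\delta\beta$ is therefore $e^{-\Theta(MR)}$. The constants depend on the curvature bounds, the dimension, the network and the other parameters of the method.

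## 1 INTRODUCTION

We study a connected undirected network whose $n\ge2$ nodes jointly compute
$$\mathbf z^*=\arg\min_{\mathbf z\in\mathbb R^p}\sum_{i=1}^n f_i(\mathbf z).\tag{1.1}$$
Each $f_i$ is smooth, strongly convex and private to node $i$, and messages travel only along edges.

First-order methods for (1.1) are well understood. EXTRA [2] and gradient tracking [3] converge linearly with step sizes determined by the curvature bounds and the network, and optimal rates are given in [4]. ESOM [5] and Newton tracking [6] use exact local Hessians. Quasi-Newton methods replace these by secant approximations, as in DBFGS [7], PD-QN [8] and the ADMM-type methods of [9]. Their analysis requires control of the eigenvalues of the approximations. This can be enforced by damping and limited memory [10], or by safeguarded memoryless updates [11, 12].

DPDM and GDPDM, proposed by Wang, Wu and Zhang [1], keep the classical BFGS update at every node. Assumption 3 of [1] postulates
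$$\psi\mathbf I\preceq\mathbf H\preceq\bar\psi\mathbf I\tag{1.2}$$
for all inverse Hessian approximations generated. Theorem 3.7 of [1] then gives linear convergence whenever $\beta$ and $\gamma/\beta$ are below thresholds that depend on $\psi$ and $\bar\psi$. Since the matrices themselves depend on the step sizes, this does not say which step sizes are safe.

The centralized theory does not settle the question. BFGS converges on smooth strongly convex functions with a Wolfe line search [13, 14], and locally with unit steps when the Hessian is Lipschitz [15, 16]. The counterexamples in [17, 18, 19] are nonconvex. The recent strongly convex counterexample of Liu et al. [20] concerns DFP with Wolfe steps and has a Hölder, non-Lipschitz Hessian. In DPDM there is no line search, and the direction at a node contains penalty and dual terms that its secant pairs do not see.

Our goal is to find what replaces (1.2) in a theorem of the form given in [1]. The contributions are the following, with $M$ and $R$ as in the abstract.

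1. For Lipschitz Hessians, we prove (1.2) and linear convergence of the unmodified method on every connected network. We require $\gamma\le\delta\beta$, and that $\beta$ and the relaxation parameter $\theta$ be at most $e^{-C(1+MR)}$ (**Theorem 3.3**).
2. For $\theta=0$, $p\ge2$, any condition number above one and any balanced network, we show that every pair $\beta\le\delta$, $\gamma\le\delta\beta$ diverges on some problem with $MR\le C(\beta/\gamma)\beta^{-C\gamma/\beta}$ (**Theorem 4.7**). The example uses the standard initialization of the matrices, the Barzilai-Borwein dual correction and any fixed number of inner steps.
3. In the setting of item 2, the two results match up to the constant in the exponent. Uniformly over $\gamma\le\delta\beta$, the safe primal step size is $e^{-\Theta(MR)}$. The best constant $\bar\psi$ is $e^{\Theta(MR)}$, even as $\beta\to0$ (**Corollary 4.8**).

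The upper bound combines bounded deterioration [15] and trace estimates [13, 14, 16] with a potential function like that of [1]. The example follows the practice of prescribing gradients first and interpolating afterwards [17, 18, 20]. Mascarenhas [18] also uses Whitney's extension theorem for this purpose.

Section 2 states the problem and the method. Section 3 proves convergence, Section 4 constructs the divergent problems, and Section 5 lists what remains open.

### 1.1 Notation

Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf q\|_{\mathbf G}^2=\mathbf q^{\mathsf T}\mathbf G\mathbf q$. A pair $(a,b)$ is a column vector, and $(a,b)^\perp=(-b,a)$.

The *fixed data* are the quantities $\mu,L,p,\tilde{\mathbf W},\alpha,S,\underline\omega$ of Section 2. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on the fixed data and may change from line to line. We write $a\asymp b$ if $b/C\le a\le Cb$.

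## 2 PROBLEM FORMULATION AND ALGORITHM DESCRIPTION

### 2.1 Problem Formulation

Let $\tilde{\mathbf W}$ be a symmetric doubly stochastic matrix that is positive exactly on the edges and the diagonal. Put $\mathbf Z=(\mathbf I_n-\tilde{\mathbf W})\otimes\mathbf I_p$ and $\rho=\|\mathbf Z\|$. For $\mathbf x=[\mathbf x_1;\dots;\mathbf x_n]$, let $f(\mathbf x)=\sum_if_i(\mathbf x_i)$. Then $\mathbf x^*=\mathbf 1\otimes\mathbf z^*$ minimizes $f$ subject to $\mathbf Z^{1/2}\mathbf x=\mathbf 0$. The augmented Lagrangian and the dual function are
$$\tilde L_\alpha(\mathbf x,\boldsymbol\lambda)=f(\mathbf x)+\boldsymbol\lambda^{\mathsf T}\mathbf Z^{1/2}\mathbf x+\frac\alpha2\mathbf x^{\mathsf T}\mathbf Z\mathbf x,\qquad g(\boldsymbol\lambda)=\min_{\mathbf x}\tilde L_\alpha(\mathbf x,\boldsymbol\lambda),$$
where $\alpha>0$. The minimizer is denoted by $\mathbf x^*(\boldsymbol\lambda)$.

**Assumption 1.** Each $f_i$ is $C^2$ and $\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I$, where $\mu>0$.

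**Assumption 2.** Each $\nabla^2f_i$ is $M$-Lipschitz, and $\|\mathbf x^0-\mathbf x^*\|+\|\nabla f(\mathbf x^*)\|\le R$.

The last norm is the initial dual error, because $\mathbf v=\mathbf Z^{1/2}\boldsymbol\lambda$ starts at $\mathbf 0$ and has optimal value $-\nabla f(\mathbf x^*)$. The next assumption is used only in Section 4.

**Assumption 3.** The network is *balanced*: $\tilde{\mathbf W}$ has constant diagonal, and $(\mathbf I_n-\tilde{\mathbf W})\mathbf w=\rho_0\mathbf w$ for some $\mathbf w\in\{-1,1\}^n$ and $\rho_0>0$.

Every two-node network is balanced. So are even cycles, hypercubes and complete graphs of even order with Metropolis weights.

### 2.2 Algorithm Description

GDPDM [1] starts from $\mathbf x^0$, $\mathbf v^0=\mathbf 0$ and $\mathbf H=\mathbf I$. Iteration $t$ consists of $S$ primal steps and one dual step. DPDM is the case $S=1$.

**Primal update.** Number the primal steps consecutively by $k$, so that $\mathbf x^t=\mathbf x_{tS}$. With $t=\lfloor k/S\rfloor$, $\beta>0$ and $\theta\ge0$,
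$$\mathbf r_k=\nabla f(\mathbf x_k)+\mathbf v^t+\alpha\mathbf Z\mathbf x_k,\qquad \mathbf s_k=\mathbf x_{k+1}-\mathbf x_k=-\beta(\mathbf H_k-\theta\alpha\mathbf H_k\mathbf Z\mathbf H_k)\mathbf r_k.\tag{2.1}$$
The matrix $\mathbf H_k=\mathbf B_k^{-1}$ is block diagonal. Each node updates its block from its own step $\mathbf s$ and the change $\mathbf y$ of $\nabla f_i$:
$$\mathbf H_+=\Big(\mathbf I-\frac{\mathbf s\mathbf y^{\mathsf T}}{\mathbf s^{\mathsf T}\mathbf y}\Big)\mathbf H\Big(\mathbf I-\frac{\mathbf y\mathbf s^{\mathsf T}}{\mathbf s^{\mathsf T}\mathbf y}\Big)+\frac{\mathbf s\mathbf s^{\mathsf T}}{\mathbf s^{\mathsf T}\mathbf y}.\tag{2.2}$$
We skip the update if $\mathbf s=\mathbf 0$.

**Dual update.** With $\gamma>0$,
$$\mathbf v^{t+1}=\mathbf v^t+\gamma\mathbf Z\boldsymbol\nu^t,\qquad\boldsymbol\nu_i^t=\alpha\mathbf x_i^{t+1}+\frac{\tilde p_i^t}{1-\tilde W_{ii}}(\mathbf Z\mathbf x^{t+1})_i.\tag{2.3}$$
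The Barzilai-Borwein scalars are $\tilde p_i^0=1/(1+r^0)$ and $\tilde p_i^t=1/(\operatorname{Proj}_{[\underline\omega,\overline\omega]}(b_i^t/a_i^t)+r^t)$. Here $r^t>0$ and $0<\underline\omega\le\overline\omega$ are given. If $a_i^t=0$, the projection is replaced by $\overline\omega$ when $b_i^t>0$ and by $\underline\omega$ otherwise. The numbers $a_i^t,b_i^t$ track
$$\tilde a_i^t=\gamma(\mathbf v_i^t-\mathbf v_i^{t-1})^{\mathsf T}\boldsymbol\nu_i^{t-1},\qquad\tilde b_i^t=\|\mathbf v_i^t-\mathbf v_i^{t-1}\|^2_{(\mathbf H_{tS})_i}$$
through $\mathbf a^t=\tilde{\mathbf W}\mathbf a^{t-1}+\tilde{\mathbf a}^t-\tilde{\mathbf a}^{t-1}$ and the same recursion for $\mathbf b^t$. All four sequences start at $\mathbf 1$.

Since $0<\tilde p_i^t\le\max\{1,1/\underline\omega\}$, we can write (2.3) as
$$\boldsymbol\lambda^{t+1}=\boldsymbol\lambda^t+\mathbf G^t\mathbf Z^{1/2}\mathbf x^{t+1},\qquad\gamma\alpha\mathbf I\preceq\mathbf G^t\preceq C\gamma\mathbf I,\qquad\boldsymbol\lambda^0=\mathbf 0.\tag{2.4}$$

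## 3 CONVERGENCE ANALYSIS

We first show that a short primal path keeps the matrices bounded. We then show that the path has length $O(R)$, with a constant independent of those bounds. Call step $k$ *good* if
$$\mu\|\mathbf s_k\|^2\le3\,\mathbf s_k^{\mathsf T}\mathbf B_k\mathbf s_k\quad\text{and}\quad\|\mathbf B_k\mathbf s_k\|^2\le3L\,\mathbf s_k^{\mathsf T}\mathbf B_k\mathbf s_k.\tag{3.1}$$

**Lemma 3.1.** *Under **Assumptions 1** and **2**, suppose $\sum_{j<k}\|\mathbf s_j\|\le\Sigma$, and put $T=np(L+1/\mu)e^{M\Sigma/\mu}$. Then $(LT)^{-1}\mathbf I\preceq\mathbf H_j\preceq(T/\mu)\mathbf I$ for $j\le k$, and at most $T$ steps $j<k$ are not good.*

*Proof.* Let $\mathcal T(\mathbf A,\mathbf H)=\operatorname{tr}(\mathbf A\mathbf H)+\operatorname{tr}(\mathbf A^{-1}\mathbf H^{-1})$ and $\mathbf A_j=\int_0^1\nabla^2f(\mathbf x_j+u\mathbf s_j)\,du$. On each block we have $\mathbf y=\mathbf A\mathbf s$, and (2.2) lowers $\mathcal T$ by
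$$\frac{\mathbf y^{\mathsf T}\mathbf H\mathbf y}{\mathbf s^{\mathsf T}\mathbf y}+\frac{\mathbf s^{\mathsf T}\mathbf B\mathbf A^{-1}\mathbf B\mathbf s}{\mathbf s^{\mathsf T}\mathbf B\mathbf s}-2.$$
By the Cauchy-Schwarz inequality, the first fraction is at least $\mathbf s^{\mathsf T}\mathbf A\mathbf s/\mathbf s^{\mathsf T}\mathbf B\mathbf s$ and the second is at least the reciprocal. Hence the decrease on each block is nonnegative. Let $\mathcal E_j$ be the total decrease at step $j$. If $\mathcal E_j\le1$, all these fractions are at most $3$, so the step is good.

We also have $\|\mathbf A_j-\mathbf A_{j-1}\|\le M(\|\mathbf s_{j-1}\|+\|\mathbf s_j\|)/2$. Replacing $\mathbf A_{j-1}$ by $\mathbf A_j$ multiplies $\mathcal T$ by at most $1+\|\mathbf A_j-\mathbf A_{j-1}\|/\mu$. Since $\mathcal T(\mathbf A_0,\mathbf I)\le np(L+1/\mu)$, induction gives
$$\mathcal T(\mathbf A_{j-1},\mathbf H_j)+\sum_{i<j}\mathcal E_i\le T,\qquad1\le j\le k.$$
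Both claims follow. ∎

As in [1], we measure progress by the dual and primal gaps
$$\Delta_{\lambda}^t=f(\mathbf x^*)-g(\boldsymbol\lambda^t),\qquad\Delta_x^t=\tilde L_\alpha(\mathbf x^t,\boldsymbol\lambda^t)-g(\boldsymbol\lambda^t),\qquad\hat\Delta^t=\tilde L_\alpha(\mathbf x^{t+1},\boldsymbol\lambda^t)-g(\boldsymbol\lambda^t).$$
Let $\Phi^t=3\Delta_\lambda^t+\Delta_x^t$. Strong convexity in $\mathbf x$ and the identity $\tilde L_\alpha(\mathbf x^*,\boldsymbol\lambda)=f(\mathbf x^*)$ give
$$\|\mathbf x^t-\mathbf x^*\|^2\le C\Phi^t,\qquad\Phi^0\le CR^2.\tag{3.2}$$
We use two standard facts [1, Lemma 3.1]. The gradient $\nabla g(\boldsymbol\lambda)=\mathbf Z^{1/2}\mathbf x^*(\boldsymbol\lambda)$ is Lipschitz with constant $L_g=\rho/\mu$, and $\Delta_\lambda^t\le C\|\nabla g(\boldsymbol\lambda^t)\|^2$. They hold because $g$ is strongly concave on the range of $\mathbf Z$ with Hessian bounded by $L_g$, and they do not involve (1.2).

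**Lemma 3.2.** *Under **Assumption 1**, if $\gamma\le1/C$, then*
$$\Phi^{t+1}\le(1-\gamma/C)\,3\Delta_\lambda^t+(1+C\gamma)\hat\Delta^t,\tag{3.3}$$
$$\sqrt{\Delta_x^{t+1}}\le\sqrt{\hat\Delta^t}+C\gamma\sqrt{\Delta_\lambda^t+\hat\Delta^t}.\tag{3.4}$$

*Proof.* Write $\mathbf G=\mathbf G^t$, $\mathbf q=\nabla g(\boldsymbol\lambda^t)$ and $\mathbf Z^{1/2}\mathbf x^{t+1}=\mathbf q+\mathbf e$. Then $\|\mathbf q\|^2\le2L_g\Delta_\lambda^t$ and $\|\mathbf e\|^2\le2L_g\hat\Delta^t$. The dual step is $\mathbf d=\mathbf G(\mathbf q+\mathbf e)$. For small $\gamma$, the increase $\Delta g$ of the dual function satisfies
$$\Delta g\ge\mathbf q^{\mathsf T}\mathbf d-\frac{L_g}2\|\mathbf d\|^2\ge\frac12\|\mathbf q\|_{\mathbf G}^2-\frac12\|\mathbf e\|_{\mathbf G}^2+\frac14\|\mathbf q+\mathbf e\|_{\mathbf G}^2.$$
Moreover, $\Delta_x^{t+1}=\hat\Delta^t+(\mathbf q+\mathbf e)^{\mathsf T}\mathbf d-\Delta g$. The second bound on $\Delta g$ gives
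$$\Phi^{t+1}\le3\Delta_\lambda^t+\hat\Delta^t-2\|\mathbf q\|_{\mathbf G}^2+2\|\mathbf e\|_{\mathbf G}^2,$$
which implies (3.3). The first gives
$$\Delta_x^{t+1}\le\hat\Delta^t+\mathbf e^{\mathsf T}\mathbf d+\frac{L_g}2\|\mathbf d\|^2\le\Big(\sqrt{\hat\Delta^t}+\sqrt{L_g/2}\,\|\mathbf d\|\Big)^2,$$
which implies (3.4). ∎

**Theorem 3.3.** *There are $\delta,C>0$, depending only on the fixed data, with the following property. Under **Assumptions 1** and **2**, if $\beta,\theta\le e^{-C(1+MR)}$ and $\gamma\le\delta\beta$, then for all $k$ and $t$,*
$$e^{-C(1+MR)}\mathbf I\preceq\mathbf H_k\preceq e^{C(1+MR)}\mathbf I,\qquad\|\mathbf x^t-\mathbf x^*\|\le CRe^{-\gamma t/C}.$$

*Proof.* Let $T$ be as in **Lemma 3.1** with $\Sigma=C'R$, where $C'$ is chosen at the end. The constants $C$ in this proof do not depend on $C'$. We require
$$\beta\le\min\Big\{T^{-2},\frac{\mu}{(L+\alpha\rho)T}\Big\},\qquad\theta\le\frac\mu{2\alpha\rho T},$$
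which are conditions of the stated form.

Suppose $\sum_{j<k}\|\mathbf s_j\|\le C'R$. Then $\mathbf H_j\preceq(T/\mu)\mathbf I$ for $j\le k$, and at most $T+1$ steps $j\le k$ are not good.

Fix $j\le k$. The matrix $\mathbf H_j-\theta\alpha\mathbf H_j\mathbf Z\mathbf H_j$ lies between $\mathbf H_j/2$ and $\mathbf H_j$, and $\|\mathbf B_j\mathbf s_j\|\ge\beta\|\mathbf r_j\|/2$. Let $E^2$ and $E_+^2$ be the primal gaps before and after step $j$, at the current multiplier. Then $E\asymp\|\mathbf r_j\|$, and $(L+\alpha\rho)$-smoothness gives
$$E^2-E_+^2\ge-\frac12\mathbf r_j^{\mathsf T}\mathbf s_j\ge\frac1{2\beta}\mathbf s_j^{\mathsf T}\mathbf B_j\mathbf s_j\ge0.$$
For a good step, (3.1) bounds this below by both $\beta\|\mathbf r_j\|^2/C$ and $\|\mathbf s_j\|\|\mathbf r_j\|/C$. Thus good steps satisfy
$$E_+^2\le(1-\beta/C)E^2,\qquad\|\mathbf s_j\|\le C(E-E_+).\tag{3.5}$$

Take $\delta$ small. By (3.3), an iteration containing a good step multiplies $\Phi$ by at most $1-\gamma/C$. Any other iteration multiplies it by at most $1+C\gamma$. Since $\gamma(T+1)\le2$,
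$$\Phi^t\le CR^2e^{-\gamma t/C},\qquad t\le\lfloor k/S\rfloor.\tag{3.6}$$

By (3.4) and (3.6), the dual steps increase $E$ by at most $CR$ in total. Initially $E\le CR$, and primal steps do not increase it. So (3.5) bounds the total length of the good steps by $CR$. The other steps have total length at most $(T+1)\,\beta(T/\mu)\,CR\le CR$.

Hence $\sum_{j\le k}\|\mathbf s_j\|\le CR$. Taking $C'$ to be this last constant closes the induction. The theorem follows from **Lemma 3.1**, (3.2) and (3.6). ∎

## 4 DIVERGENCE ANALYSIS

In this section $\theta=0$, $\mu<L$, and **Assumption 3** holds. We take $p=2$. Further coordinates can be given the objective $\frac\mu2z^2$ and started at zero, where they remain.

The construction repeats three phases. First, the iterates follow a slightly wavy path while one eigenvalue of $\mathbf H$ grows exponentially. Next, this eigenvalue produces one very long step. Finally, the method runs on a quadratic until the first phase can begin again, much farther from the solution.

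### 4.1 Reduction to One Recursion

Put
$$\bar L=\frac{L+\mu}2,\quad\chi=\frac{L-\mu}{L+\mu},\quad a=\frac{\alpha\rho_0}{\bar L},\quad c=a\gamma,\quad\pi_*=\frac c\beta.$$
From now on $\mathbf x_k,\mathbf v_k,\mathbf r_k,\mathbf s_k,\mathbf y_k$ are vectors in $\mathbb R^2$, and $\mathbf H_k$ is $2\times2$. The letter $h$ always denotes a $C^2$ function on $\mathbb R^2$ with $\|\nabla^2h-\mathbf I\|\le\chi$.

**Lemma 4.1.** *Given $h$, $\mathbf x_0$ and $\mathbf v_0$, let*
$$f_i(\mathbf z)=\bar L\big[h(w_i\mathbf z)+w_i\mathbf v_0^{\mathsf T}\mathbf z\big],\qquad\mathbf x_i^0=w_i\mathbf x_0.$$
*Then **Assumption 1** holds and $\mathbf z^*=\mathbf 0$. At the start of primal step $k$, node $i$ holds the variables $w_i\mathbf x_k$, $w_i\bar L(\mathbf v_k-\mathbf v_0)$ and $\mathbf H_k/\bar L$, where*
$$\mathbf r_k=\nabla h(\mathbf x_k)+\mathbf v_k+a\mathbf x_k,\qquad\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k=-\beta\mathbf H_k\mathbf r_k,\qquad\mathbf v_{k+1}=\mathbf v_k+c_k\mathbf x_{k+1}.\tag{4.1}$$
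*Here $\mathbf H_0=\bar L\mathbf I$, and $\mathbf H_k$ is updated by (2.2) with $\mathbf y_k=\nabla h(\mathbf x_{k+1})-\nabla h(\mathbf x_k)$. We have $c\le c_k\le Cc$ at every $S$-th step and $c_k=0$ at the others. The number $c_k$ does not depend on the gradient evaluated at $\mathbf x_{k+1}$ or later.*

*Proof.* Since $\sum_iw_i=0$, the function $\sum_if_i$ is even, so $\mathbf z^*=\mathbf 0$. The matrix $\mathbf Z$ multiplies vectors of the form $\mathbf w\otimes\mathbf x$ by $\rho_0$. Formula (2.2) and the scalars $\tilde a_i^t,\tilde b_i^t$ are unchanged when all local vectors change sign. By induction, all nodes have the same matrix and the same $\tilde p^t$, which is computed from earlier gradients. Thus (2.3) gives $c_k=c\,[1+\tilde p^t\rho_0/(\alpha(1-\tilde W_{11}))]$ at a dual step. ∎

We use no other property of $c_k$. Two identities will be needed. The first comes from (4.1), and the second is (2.2) in the plane:
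$$\mathbf r_{k+1}=\mathbf r_k+\mathbf y_k+a\mathbf s_k+c_k\mathbf x_{k+1},\tag{4.2}$$
$$\mathbf H_+=\frac{\mathbf s\mathbf s^{\mathsf T}}{\mathbf s^{\mathsf T}\mathbf y}+\frac{\|\mathbf s^\perp\|_{\mathbf H}^2}{(\mathbf s^{\mathsf T}\mathbf y)^2}\,\mathbf y^\perp(\mathbf y^\perp)^{\mathsf T}.\tag{4.3}$$

Let $\Xi\le1/4$ be a small absolute multiple of $\chi$, to be fixed in **Lemma 4.4**. Then let $\epsilon>0$ be sufficiently small in terms of the fixed data, and assume
$$\beta\le\epsilon^4,\qquad\pi_*\le\epsilon.\tag{4.4}$$
In **Lemmas 4.2–4.6**, constants do not depend on $\epsilon$.

**Lemma 4.2.** *Let $X_{k+1}=X_k-b_kP_k$ and $P_{k+1}=(1-(1+a)b_k)P_k+c_kX_{k+1}$, with $X_0\ne0$ and $b_k\in[\beta/2,2\beta]$. Put $\pi_k=P_k/X_k$ and suppose $0\le\pi_0=O(\pi_*)$. Then $0\le\pi_k=O(\pi_*)$ for all $k$, and $\pi_k\asymp\pi_*$ for $k\ge1/\beta$. If $\pi_0\asymp\pi_*$, then $\pi_k\asymp\pi_*$ for all $k$.*

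*Proof.* We have
$$\pi_{k+1}=\frac{1-(1+a)b_k}{1-b_k\pi_k}\,\pi_k+c_k.\tag{4.5}$$
While $0\le\pi_k\le1/4$, the fraction lies in $[1-C\beta,1-\beta/4]$. This gives $\pi_k\le\pi_0+C\pi_*\le1/4$ by induction. A product of at most $1/\beta$ such fractions is at least $1/C$. Any $\lfloor1/\beta\rfloor$ consecutive values of $c_k$ sum to at least $\pi_*/C$. These two facts give the lower bounds. ∎

Fix $C_0\ge4$ such that $0\le\pi_0\le\pi_*$ implies $2\pi_*/C_0\le\pi_k\le C_0\pi_*/2$ for $k\ge1/\beta$.

Call an index $k$ *aligned* if $\nabla h(\mathbf x_k)=\mathbf x_k$, $\mathbf H_k\succeq\frac12\min\{1,\bar L\}\mathbf I$, and, after a rotation,
$$\mathbf x_k=(X_k,0),\qquad\mathbf r_k=P_k(1,\varrho_k),\qquad\mathbf s_k=-b_kP_k(1,\xi_k),$$
where
$$X_k>0,\qquad\frac{\pi_*}{C_0}\le\frac{P_k}{X_k}\le C_0\pi_*,\qquad|\varrho_k|,|\xi_k|\le\beta,\qquad\frac\beta2\le b_k\le2\beta.$$
At an aligned index, $\frac12\|\mathbf x_k\|\le\|\mathbf x_{k+1}\|\le(1-c/C)\|\mathbf x_k\|$.

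### 4.2 Growth of the BFGS Matrix

The term $a\mathbf s_k$ in (4.2) turns the residual away from the direction $-\mathbf s_k$. We let $\mathbf y_k$ follow the residual. The update (4.3) then stretches $\mathbf H$ in the direction $\mathbf y_k^\perp$. The residual has almost no component in that direction, so the steps stay short. For the moment, we prescribe the gradients freely.

**Lemma 4.3.** *There is a constant $C_1$ such that the following holds with $K=1/(C_1\pi_*)$. Relabel an aligned index as $0$, and let $\ell\ge1$. For some $N$, gradients $(X_k,G_k)$ can be prescribed at the iterates $\mathbf x_k=(X_k,Y_k)$, $1\le k\le N$, with the properties below. Write*
$$\mathbf s_k=-\sigma_k(1,\xi_k),\qquad\mathbf y_k=-\sigma_k(1,\zeta_k),\qquad\xi_{-1}=\zeta_{-1}=0.$$

1. *$X_0e^{-\ell-1}\le X_N\le X_0e^{-\ell}$, and $\sigma_k\asymp cX_k$ for $0\le k<N$.*
2. *For $0\le k<N$,*
$$|\xi_k|\le\Xi+C\epsilon,\qquad|\zeta_k|\le C\epsilon,\qquad|Y_{k+1}|+|G_{k+1}|\le C\epsilon X_{k+1},$$
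$$|\xi_k-\xi_{k-1}|+|\zeta_k-\zeta_{k-1}|\le C\beta/\epsilon.$$
3. *$\mathbf H_N$ has eigenvalues $1$ and $\tau\ge e^{K\ell}/C$, and $\|\mathbf r_N\|\asymp\pi_*X_N$. The component of $\mathbf r_N$ along an eigenvector for $\tau$ has length at least $\beta\|\mathbf r_N\|/2$.*

*Proof.* Write $\mathbf r_k=P_k(1,\varrho_k)$, $\sigma_k=b_kP_k$ and $\pi_k=P_k/X_k$. Let $V_k$ be the second coordinate of $\mathbf v_k$, and define
$$u_k=\ln\frac{X_0}{X_k},\qquad d_k=\frac{\sigma_k}{X_{k+1}},\qquad\phi_k=\frac{Y_k}{X_k},\qquad\nu_k=\frac{\phi_kP_k-V_k}{(1+a)X_k},$$
$$m_k=\varrho_{k+1}-\zeta_k,\qquad J_k=\|(-\xi_k,1)\|_{\mathbf H_k}^2,\qquad\Omega=\frac1{\epsilon\pi_*}.$$
The only free choice at $\mathbf x_{k+1}$ is $\zeta_k$. It does not affect $P_{k+1}$, $u_{k+1}$, $\phi_{k+1}$ or $\nu_{k+1}$. We use these choices to enforce
$$\xi_j=\Xi\sin\Omega u_j+4(\phi_j-\nu_j),\qquad j\ge1.\tag{4.6}$$
By alignment, (4.6) holds at $j=0$ up to $O(\beta)$.

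Suppose inductively that $|m_j|\le\epsilon^2$ for $j<k$, and that $b_j\in[\beta/2,2\beta]$ and (4.6) hold for $1\le j\le k$. By (4.2), the first coordinates obey **Lemma 4.2**. Hence, for $j\le k$,
$$\pi_j,\pi_{j+1}\asymp\pi_*,\qquad d_j\asymp c,\qquad\Omega d_j\le C\beta/\epsilon,\qquad P_{j+1}/P_j=1+O(\beta).$$

*Step 1: the path stays near the axis.* From (4.1) and (4.2),
$$\phi_{j+1}-\phi_j=d_j(\phi_j-\xi_j),\qquad\nu_{j+1}-\nu_j=d_j(\nu_j-\phi_{j+1})+\frac{P_j(\phi_{j+1}-\phi_j)}{(1+a)X_{j+1}}.$$
Let $A_j=\Xi(1-\cos\Omega u_j)/\Omega$. Then $0\le A_j\le\epsilon\pi_*$ and $A_{j+1}-A_j=d_j(\Xi\sin\Omega u_j+O(\epsilon))$.

Put $q_j=\phi_j-2\nu_j+A_j$. While $|\phi_j|,|\nu_j|\le1$, substituting (4.6) gives
$$q_{j+1}=(1-d_j)q_j+O(\epsilon d_j),\qquad\nu_{j+1}=(1-d_j)\nu_j-d_jq_j+O(\epsilon d_j).$$
Since $q_0,\nu_0=O(\beta)$, we obtain
$$\phi_j,\nu_j=O(\epsilon),\qquad j\le k+1.\tag{4.7}$$
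Thus $\xi_j=\Xi\sin\Omega u_j+O(\epsilon)$. Consecutive slopes, including the target value of $\xi_{k+1}$, differ by $O(\beta/\epsilon)$.

*Step 2: the residual stays near the axis.* Put $e_j=\varrho_j-\phi_j$. Subtract $\phi_{j+1}$ times the first coordinate of (4.2) from the second. Using $X_j(\phi_{j+1}-\phi_j)=-\sigma_j(\xi_j-\phi_{j+1})$, we get, for $j<k$,
$$(P_{j+1}+\sigma_j)e_{j+1}=P_je_j+\sigma_j\big[(\pi_j-a)(\xi_j-\phi_{j+1})+m_j\big].\tag{4.8}$$
The bracket equals $-a\xi_j+O(\epsilon)$. Divide by $X_{j+1}$ and set $z_j=\pi_je_j+aA_j$. Then
$$z_{j+1}=(1-\kappa_j)z_j+\kappa_jaA_j+O(\epsilon d_j),\qquad1-\kappa_j=\frac{1+d_j}{1+\sigma_j/P_{j+1}}.$$
Here $\kappa_j\asymp\beta$, so the last two terms of the recursion are $O(\kappa_j\epsilon\pi_*)$. Hence $z_j=O(\epsilon\pi_*)$ and $e_j=O(\epsilon)$. Returning to (4.8) gives
$$\varrho_j=O(\epsilon)\quad(j\le k),\qquad\varrho_{j+1}-\varrho_j=-ab_j\xi_j+O(\epsilon\beta)\quad(j<k).\tag{4.9}$$

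*Step 3: the matrix grows.* By (4.3),
$$\mathbf H_{j+1}=\frac{(1,\xi_j)(1,\xi_j)^{\mathsf T}}{1+\xi_j\zeta_j}+\tau_j(-\zeta_j,1)(-\zeta_j,1)^{\mathsf T},\qquad\tau_j=\frac{J_j}{(1+\xi_j\zeta_j)^2}.\tag{4.10}$$
Dropping the first term shows that
$$\frac12\ln\frac{J_{j+1}}{J_j}\ge\ln\frac{1+\xi_{j+1}\zeta_j}{1+\xi_j\zeta_j}.$$
Replacing $\zeta_j$ by $\varrho_{j+1}$ changes the right side by $O(|m_j||\xi_{j+1}-\xi_j|)=O(\epsilon\beta)$. Sum over $j$, shift the index in the numerators, and use (4.9):
$$\frac12\ln\frac{J_k}{J_0}\ge\sum_{j<k}\ln\frac{1+\xi_j\varrho_j}{1+\xi_j\varrho_{j+1}}-C\epsilon(1+\beta k)\ge a\,\Xi^2\sum_{j<k}b_j\sin^2\Omega u_j-C\epsilon(1+\beta k).$$
Now $b_j\asymp d_j/\pi_*$ and $\beta k\asymp u_k/\pi_*$. Comparison with an integral gives $\sum_{j<k}d_j\sin^2\Omega u_j\ge u_k/3-1/\Omega$. For small $\epsilon$ and a suitable $C_1$, it follows that
$$J_k\ge e^{Ku_k}/C.\tag{4.11}$$

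*Step 4: the next slope can be enforced.* Write $\mathbf r_k+a\mathbf s_k+c_k\mathbf x_{k+1}=(P_{k+1}+\sigma_k)(1,\hat\varrho_k)$, so that $\hat\varrho_k=\varrho_k+O(\beta)$. By (4.2),
$$m_k=(1+\sigma_k/P_{k+1})(\hat\varrho_k-\zeta_k).\tag{4.12}$$
We may therefore choose $m=m_k\in[-\epsilon^2,\epsilon^2]$ freely, and then $\zeta_k=O(\epsilon)$. Apply (4.10) to $\mathbf r_{k+1}=P_{k+1}(1,\zeta_k+m)$:
$$\mathbf s_{k+1}=-\beta P_{k+1}\Big[\Big(1+\frac{m\xi_k}{1+\xi_k\zeta_k}\Big)(1,\xi_k)+m\tau_k(-\zeta_k,1)\Big].$$
This vector is parallel to $(1,\xi')$ exactly when
$$m\tau_k(1+\xi'\zeta_k)=\Big(1+\frac{m\xi_k}{1+\xi_k\zeta_k}\Big)(\xi'-\xi_k).$$
Let $\xi'$ be the target in (4.6). The right side is $O(\beta/\epsilon)=O(\epsilon^3)$. At $m=\pm\epsilon^2$, the left side has the sign of $m$ and absolute value at least $\epsilon^2/C$, by (4.11). The intermediate value theorem gives a solution.

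This solution satisfies $|m|+|m|\tau_k\le C\beta/\epsilon$, so $b_{k+1}=\beta(1+O(\epsilon))$. The induction is complete.

*Step 5: the last choice.* The numbers $\hat\varrho_k-\xi_k=-\Xi\sin\Omega u_k+O(\epsilon)$ oscillate between values below $-\Xi/2$ and above $\Xi/2$. Their increments are $O(\beta/\epsilon)$. So there is an index $k=N-1$ with
$$\ell\le u_{N-1}<u_N\le\ell+1,\qquad\beta\le\hat\varrho_k-\xi_k\le C\beta/\epsilon.$$
At this index, choose $\zeta_k=\xi_k$ instead. By (4.12), $\beta\le m_k\le C\beta/\epsilon$. Item 3 now follows from (4.10), (4.11) and $(-\zeta_k,1)^{\mathsf T}\mathbf r_N=P_Nm_k$.

Item 1 has been shown. For item 2, use (4.7), (4.9), $\zeta_k=\varrho_{k+1}-m_k$ with $|m_k|\le C\beta/\epsilon$, and the identity $G_k/X_k=\pi_ke_k-a\phi_k+(1+a)\nu_k$. ∎

### 4.3 Construction of the Objective

We use the Whitney-Glaeser extension theorem [21, 22] in the following form. Let $\mathcal K\subset\mathbb R^2$ be closed, and let $\varpi$ be a concave modulus of continuity. Suppose polynomials $Q_{\mathbf x}$ of degree at most two satisfy
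$$\|\nabla^j(Q_{\mathbf x}-Q_{\mathbf x'})(\mathbf x)\|\le\varpi(\|\mathbf x-\mathbf x'\|)\,\|\mathbf x-\mathbf x'\|^{2-j},\qquad j=0,1,2,\quad\mathbf x,\mathbf x'\in\mathcal K.\tag{4.13}$$
Then some $U\in C^2(\mathbb R^2)$ has Taylor polynomial $Q_{\mathbf x}$ at each $\mathbf x\in\mathcal K$, and $\nabla^2U$ has modulus of continuity at most an absolute constant times $\varpi$.

**Lemma 4.4.** *For the data of **Lemma 4.3**, there is $U\in C^2(\mathbb R^2)$ with $\|\nabla^2U\|\le\chi$ and $\mathbf x_k+\nabla U(\mathbf x_k)=(X_k,G_k)$ for $1\le k\le N$. Its Hessian is Lipschitz with constant $Ce^\ell/(\epsilon\pi_*X_0)$. The points $\mathbf x_1,\dots,\mathbf x_N$ lie in the annulus*
$$\mathcal A=\{X_0e^{-\ell-2}<\|\mathbf x\|<X_0\}.$$
*The function $U$ is zero on the disc enclosed by $\mathcal A$ and constant beyond $\mathcal A$.*

*Proof.* Interpolate $Y_k$ and $G_k-Y_k$ at the nodes $X_k$, with $G_0=0$, by piecewise cubic Hermite functions $Y(X)$ and $F(X)$. Take their derivatives at $X_k$ to be $\xi_{k-1}$ and $\zeta_{k-1}-\xi_{k-1}$. By **Lemma 4.3**, on $[X_N,X_0]$,
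$$|Y'|,|F'|\le2\Xi,\qquad|F|\le\Xi X,\qquad|Y''|,|F''|\le M':=\frac C{\epsilon\pi_*X_N}.$$

Let $\mathcal K$ consist of the graph of $Y$, the disc $\|\mathbf x\|\le X_N/2$ and the exterior $\|\mathbf x\|\ge X_0$. At $\mathbf x=(X,Y(X))$, give $Q_{\mathbf x}$ the value, gradient and Hessian
$$\int_{X_N}^XFY',\qquad(0,F),\qquad\begin{pmatrix}-F'Y'&F'\\F'&0\end{pmatrix}.$$
Since $F(X_0)=F'(X_0)=0$, the polynomial $Q_{\mathbf x_0}$ is constant. Assign it to the whole exterior, and assign zero to the disc.

We check (4.13) with $\varpi(t)$ an absolute multiple of $\min\{\Xi,M't\}$. By Taylor expansion of $Q_{\mathbf x}-Q_{\mathbf x'}$, one ordering of each pair suffices.

- *Two points on the graph.* The case $j=2$ follows from the bounds above. Along the tangent $(1,Y')$, the assigned gradient is the derivative of the assigned value, and the assigned Hessian is the derivative of the assigned gradient. Integrating along the graph gives $j=1$ and $j=0$.
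- *A point $\mathbf x$ on the graph and $\mathbf x'$ in the exterior.* Since $|Y(X)|\le(X_0-X)/2$, we have $\|\mathbf x-\mathbf x'\|\ge(X_0-X)/2\ge\|\mathbf x-\mathbf x_0\|/3$. As $Q_{\mathbf x'}=Q_{\mathbf x_0}$, the previous case applies.
- *A point $\mathbf x'$ in the disc.* A point of the graph is at distance at least $X/2$. Its assigned derivatives of order $j$ are at most $4\Xi X^{2-j}$, and $M'X/2\ge\Xi$. Exterior points are handled in the same way, with $X=X_0$.

The extension has zero Hessian on the disc, so $\|\nabla^2U\|$ is at most an absolute multiple of $\Xi$. We fix $\Xi$ to make this at most $\chi$. The Lipschitz constant is an absolute multiple of $M'$. ∎

Put $\Gamma=\beta^{-1}e^{1/\pi_*}$. Then $\Gamma\ge1/c$. For small $\epsilon$, we have $K\ge16$, and $\Gamma$ exceeds each of the constants $C$ that occur.

**Lemma 4.5.** *In **Lemma 4.4**, suppose that $\nabla h(\mathbf x)=\mathbf x$ for $\|\mathbf x\|\ge X_0e^{-\ell-2}$ and that no earlier iterate lies in $\mathcal A$. Then the run on $h+U$ has the same past and continues as in **Lemma 4.3**. If $K\ell$ is at least a sufficiently large constant times $\ln\Gamma$, then*
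$$\|\mathbf x_{N+1}\|\ge e^{3K\ell/4}X_0,\qquad\|\mathbf H_{N+1}-\mathbf I\|\le e^{-K\ell/2},\qquad\|\mathbf v_N\|\le CX_0.$$

*Proof.* The method sees only gradients at the iterates, which proves the first claim. The bound on $\mathbf v_N$ follows from (4.1). By item 3 of **Lemma 4.3**,
$$\|\mathbf s_N\|\ge\beta^2\tau\|\mathbf r_N\|/2\ge\Gamma^{-3}e^{(K-1)\ell}X_0.$$
This gives the bound on $\mathbf x_{N+1}$. The gradient there equals $\mathbf x_{N+1}$, so $\mathbf y_N=\mathbf s_N+O(X_0)$.

The sine of the angle between $\mathbf s_N$ and the eigenvector for $\tau$ is at most $2/(\beta\tau)$. Hence $\|\mathbf s_N^\perp\|^2_{\mathbf H_N}/\|\mathbf s_N\|^2=1+O(\beta^{-2}\tau^{-1})$. Formula (4.3) now gives $\|\mathbf H_{N+1}-\mathbf I\|\le C\Gamma^3e^{-(K-1)\ell}$, which proves the remaining bound. ∎

### 4.4 Return to an Aligned State

Call an index $k$, with $\mathcal R=\|\mathbf x_k\|>0$, an *$\eta$-escape* if:

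- $\nabla h(\mathbf x)=\mathbf x$ for $\|\mathbf x\|\ge\eta\mathcal R$;
- all earlier iterates, and also $\mathbf v_{k-1}$, have norm at most $\eta\mathcal R$;
- $\|\mathbf H_k-\mathbf I\|\le\eta$.

**Lemma 4.6.** *There are constants $C_2,C_3\ge1$ with the following property. Relabel an $\eta$-escape with $\eta\le\Gamma^{-C_3}$ as $0$. Then, for some $N$,*
$$\Gamma^{-C_2}\mathcal R\le\|\mathbf x_k\|\le\Gamma^{C_2}\mathcal R,\qquad0\le k\le N,$$
*except that the lower bound may fail for one $k<N$. Every $k\ge N$ is aligned, as long as $\mathbf x_N,\dots,\mathbf x_k$ have norm at least $\eta\mathcal R$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and rotate and scale so that $\mathbf x_0=1$. Using the coefficients $c_k$ of the actual run, define real sequences by $\bar x_0=1$, $\bar v_0=c_{-1}$ and
$$\bar r_k=(1+a)\bar x_k+\bar v_k,\qquad\bar x_{k+1}=\bar x_k-\beta\bar r_k,\qquad\bar v_{k+1}=\bar v_k+c_k\bar x_{k+1}.$$
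They satisfy $\bar r_{k+1}=(1-(1+a)\beta)\bar r_k+c_k\bar x_{k+1}$.

*Step 1: the real run.* While $\bar x_k>0$, we have $0<\bar r_k\le C$, and $\bar v_k$ is nondecreasing. Thus $\bar x_k\ge1/2$ up to an index $k_0\asymp1/\beta$, and $\bar v_{k_0}\ge\pi_*/C$. From $k_0$ on, while $\bar x_k>0$, each step lowers $\bar x_k$ by at least $c/C$. So the first index $i$ with $\bar x_i\le0$ satisfies $i\le C/c$.

Since $\bar x_i\ge-\beta\bar r_{i-1}$, we have $\bar r_i\ge\bar r_{i-1}/2$. Thus step $i$ also has length at least $c/C$, and $\bar x_{i+1}\le-c/C$. While $\bar r_k$ remains positive, $\bar x_k$ keeps decreasing and
$$\bar r_{k+1}\le(1-\beta)\bar r_k-c_kc/C.$$
The first index $j$ with $\bar r_j\le0$ therefore satisfies $j-i\le C\beta^{-1}\ln(1/c)$. At that index, $0\le\bar r_j/\bar x_j\le c_{j-1}\le\pi_*$.

Take $N=j+\lceil1/\beta\rceil$. **Lemma 4.2** gives
$$2\pi_*/C_0\le\bar r_k/\bar x_k\le C_0\pi_*/2,\qquad k\ge N,\tag{4.14}$$
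and $|\bar x_k|\ge|\bar x_j|/2$ for $j\le k\le N$. Hence $|\bar x_k|\ge\bar c:=c/C$ for all $k\le N$, with at most one exception, which precedes $N$. Also $\beta N\le C\ln\Gamma$, so $|\bar x_k|+|\bar v_k|\le Ce^{C\beta N}\le\Gamma^C$ for $k\le N$.

*Step 2: comparison up to $N$.* Let $D_k=|\mathbf x_k-\bar x_k|+|\mathbf v_k-\bar v_k|$. We have $D_0\le\eta$, and $|\nabla h(\mathbf x)-\mathbf x|\le\eta$ everywhere. We may assume $\eta\le\bar c/4$.

While $D_k\le\bar c/4$, only the exceptional iterate can have norm below $\eta$. If it does, the two adjacent steps have length at least $\bar c/2$, and by (4.3) each increases $\|\mathbf H-\mathbf I\|$ by at most $C\eta/c$. At every other step $\mathbf y=\mathbf s$, and $\|\mathbf H-\mathbf I\|$ does not increase. Consequently
$$\|\mathbf H_k-\mathbf I\|\le C\eta/c,\qquad D_{k+1}\le(1+C\beta)D_k+\eta\Gamma^C.$$
This gives $D_k\le\eta\Gamma^C$ for $k\le N$. For large $C_3$, the condition $D_k\le\bar c/4$ is maintained, and the norm bounds follow.

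*Step 3: comparison after $N$.* As long as the iterates have norm at least $\eta$, the bound on $\|\mathbf H_k-\mathbf I\|$ persists. We can write $\mathbf s_k=-b\,\mathbf r_k$ with a complex $b=\beta(1+O(\eta/c))$. The complex ratio $\mathbf r_k/\mathbf x_k$ then obeys (4.5) with this $b$.

The map $z\mapsto z(1-(1+a)\beta)/(1-\beta z)$ has derivative of modulus at most $1-\beta/2$ on $|z|\le1/8$. Replacing $\beta$ by $b$ changes it by $O(\beta\eta/c)$. So the bound
$$|\mathbf r_k/\mathbf x_k-\bar r_k/\bar x_k|\le\eta\Gamma^C,$$
which holds at $N$ by Step 2, persists. For large $C_3$, this bound, (4.14) and $\|\mathbf H_k-\mathbf I\|\le C\eta/c$ imply alignment. ∎

### 4.5 The Lower Bound

We now repeat the three phases in disjoint annuli that move out to infinity.

**Theorem 4.7.** *Let $p\ge2$, $0<\mu<L$ and $\theta=0$, and let **Assumption 3** hold. There are $\delta,C>0$, depending only on the fixed data, with the following property. For every $\beta\le\delta$ and $\gamma\le\delta\beta$, there are functions $f_i$ and a starting point that satisfy **Assumptions 1** and **2** with*
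$$MR\le C\,\frac\beta\gamma\,\beta^{-C\gamma/\beta},\tag{4.15}$$
*and for which GDPDM has $\limsup_{t\to\infty}\|\mathbf x^t-\mathbf x^*\|=\infty$.*

*Proof.* Fix $\epsilon$, and choose $\delta$ so that (4.4) holds. Let
$$\ell=C_4\pi_*\ln\Gamma=C_4\big(1+\pi_*\ln(1/\beta)\big),\qquad\eta=e^{-K\ell/2}.$$
Since $K\ell=(C_4/C_1)\ln\Gamma$ and $K\ge16$, we can choose $C_4\ge1$ so that **Lemmas 4.5** and **4.6** apply and
$$\Gamma^{2C_2}e^{2\ell+6}\le e^{K\ell/4}.\tag{4.16}$$

*The first escape.* Start with $h=\frac12\|\mathbf x\|^2$, $\mathbf x_0=(1,0)$ and $\mathbf v_0=(\pi_*-1-a,0)$. Then
$$\mathbf x_1=(1-\bar Lc,0),\qquad\mathbf H_1=\operatorname{diag}\{1,\bar L\},\qquad\mathbf r_1=\pi_*(1+O(\beta))(1,0).$$
So index $1$ is aligned. Applying **Lemma 4.5** there produces an $\eta$-escape.

*From one escape to the next.* Given an $\eta$-escape at radius $\mathcal R$, run the method on the current $h$ and apply **Lemma 4.6**. Consider the two disjoint annuli
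$$\{Te^{-\ell-3}<\|\mathbf x\|<T\},\qquad T\in\{\Gamma^{-C_2}\mathcal R,\ \Gamma^{-C_2}e^{-\ell-3}\mathcal R\}.$$
By (4.16), both lie outside the disc of radius $\eta\mathcal R$. At least one of them does not contain the exceptional iterate. Choose that one.

The aligned iterates decrease geometrically in norm. The first with norm below $T$ is aligned and has norm $X_0\ge T/2$. Its annulus $\mathcal A$ lies in the chosen annulus and contains no earlier iterate. Apply **Lemma 4.5** at this index and replace $h$ by $h+U$. By (4.16), the long step ends at a radius $\mathcal R'$ with
$$\eta\mathcal R'\ge e^{K\ell/4}X_0\ge\Gamma^{C_2}\mathcal R.$$
The right side bounds the norms of all earlier iterates, the radii of all annuli used so far, and $CX_0$. Thus we have a new $\eta$-escape, with $\mathcal R'\ge\mathcal R/\eta$.

*The limit function.* The annuli are disjoint and tend to infinity. The sum of the functions $U$ is therefore locally finite, and the resulting $h$ satisfies $\|\nabla^2h-\mathbf I\|\le\chi$. No modification changes the gradient at an earlier iterate, so the run on $h$ is the one constructed. Each annulus contains at least $1/(Cc)>S$ consecutive primal iterates. By **Lemma 4.1**, the sequence $\mathbf x^t$ is unbounded.

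Finally, $\nabla h(\mathbf 0)=\mathbf 0$ and $\|\mathbf x_0\|+\|\mathbf v_0\|\le C$, so we may take $R\le C$. Every annulus has $X_0\ge1/2$. By **Lemma 4.4** and disjointness, we may take $M\le Ce^\ell/\pi_*$. Since $\pi_*=a\gamma/\beta$, this is (4.15). ∎

Fix a $\delta$ for which **Theorems 3.3** and **4.7** both hold. For $D>0$ and $\bar\beta>0$, consider all runs with $\beta\le\bar\beta$ and $\gamma\le\delta\beta$ on problems satisfying **Assumptions 1** and **2** with $MR\le D$. Let $\beta_*(D)$ be the supremum of those $\bar\beta$ for which all these runs converge. Let $\bar\psi_*(D)$ be the limit, as $\bar\beta\downarrow0$, of the supremum of the norms of their inverse BFGS matrices.

**Corollary 4.8.** *Under the hypotheses of **Theorem 4.7**, for all sufficiently large $D$,*
$$e^{-CD}\le\beta_*(D)\le e^{-D/C},\qquad e^{D/C}\le\bar\psi_*(D)\le e^{CD}.$$

*Proof.* The first and last inequalities follow from **Theorem 3.3**.

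For small $\beta$, take $\gamma=\beta/\ln(1/\beta)$. The right side of (4.15) is then at most $C\ln(1/\beta)$. So $\beta=e^{-D/C}$ diverges on a problem with $MR\le D$.

For the remaining inequality, use only the first annulus, with $\ell=1$. This gives a problem with $MR\le C\beta/\gamma$. By item 3 of **Lemma 4.3**, some inverse BFGS matrix has norm at least $e^{\beta/(C\gamma)}/C$. Now take $\gamma=C\beta/D$, with $\beta$ arbitrarily small. ∎

**Remark 1.** The exponential loss is caused by the BFGS update. Suppose $\theta=0$ and $\mathbf H$ is frozen at $\mathbf I$, or is the exact inverse of $\nabla^2f$. For $\beta\le1/C$, every primal step then reduces the primal gap by a factor $1-\beta/C$. By (3.3), the method converges linearly for $\gamma\le\beta/C$, whatever $M$ and $R$ are. Table 1 compares these choices.

*Table 1: Primal step sizes that are safe for all small ratios $\gamma/\beta$, in the setting of **Theorem 4.7**.*

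| Local matrix | Safe primal step size | Source |
|---|---|---|
| Identity or exact Hessian | Independent of $MR$ | (3.3) |
| BFGS, with (1.2) assumed | Depends on the assumed bounds | [1, Theorem 3.7] |
| BFGS, with no assumption on the matrices | $e^{-\Theta(MR)}$ | **Corollary 4.8** |

**Remark 2.** Balance is needed only to keep the dual correction the same at all nodes. If the correction is removed, so that $\tilde p_i^t=0$, the construction works on every connected network. Take an eigenvector $\mathbf w$ of $\mathbf I_n-\tilde{\mathbf W}$ with eigenvalue $\rho_0>0$. Use $f_i(\mathbf z)=\bar L[w_i^2h(\mathbf z/w_i)+w_i\mathbf v_0^{\mathsf T}\mathbf z]$ when $w_i\ne0$, and $f_i(\mathbf z)=\bar L\|\mathbf z\|^2/2$ otherwise. Since (2.2) is invariant under a common scaling of $\mathbf s$ and $\mathbf y$, the method again reduces to (4.1).

The restriction $p\ge2$ cannot be removed. For $p=1$, every updated block equals $s/y\in[1/L,1/\mu]$.

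## 5 CONCLUSIONS

This paper quantifies the boundedness assumption behind the linear convergence of DPDM and GDPDM. With Lipschitz Hessians and $\gamma\le\delta\beta$, the assumption can be proved once $\beta$ and $\theta$ are exponentially small in $MR$. On balanced networks, with $\theta=0$, $p\ge2$ and $L>\mu$, no theorem covering all $\gamma\le\delta\beta$ can avoid this exponential dependence.

The exponential lower bound is attained at a ratio $\gamma/\beta$ of order $1/(MR)$. For a fixed small ratio, (4.15) shows only that a safe $\beta$ must decay polynomially in $MR$, with degree at least of order $\beta/\gamma$. We do not know whether that is sharp. Our examples also do not cover positive relaxation, large dual steps, or unbalanced networks with the dual correction.

## REFERENCES

[1] L. Wang, H. Wu and H. Zhang, "A decentralized primal-dual method with quasi-Newton tracking," arXiv:2304.01614.

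[2] W. Shi, Q. Ling, G. Wu and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[3] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[5] A. Mokhtari, W. Shi, Q. Ling and A. Ribeiro, "A decentralized second-order method with exact linear convergence rate for consensus optimization," arXiv:1602.00596.

[6] J. Zhang, Q. Ling and A. M.-C. So, "A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization," arXiv:2008.10157.

[7] M. Eisen, A. Mokhtari and A. Ribeiro, "Decentralized quasi-Newton methods," arXiv:1605.00933.

[8] M. Eisen, A. Mokhtari and A. Ribeiro, "A primal-dual quasi-Newton method for exact consensus optimization," arXiv:1809.01212.

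[9] Y. Li, P. G. Voulgaris, D. M. Stipanović and N. M. Freris, "Communication efficient curvature aided primal-dual algorithms for decentralized optimization," arXiv:2204.06380.

[10] J. Zhang, H. Liu, A. M.-C. So and Q. Ling, "Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part II," arXiv:2201.07733.

[11] L. Wang, H. Wu and H. Zhang, "Decentralized conjugate gradient and memoryless BFGS methods," arXiv:2409.07122.

[12] H. Wu and L. Wang, "An adaptive decentralized quasi-Newton method with stepsizes independent of the local-update budget," arXiv:2606.09070.

[13] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, SIAM-AMS Proc., vol. 9, 1976.

[14] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.

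[15] C. G. Broyden, J. E. Dennis and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, vol. 12, 1973.

[16] A. Rodomanov and Y. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods," *Math. Program.*, vol. 194, 2022.

[17] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, vol. 13, 2002.

[18] W. F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," arXiv:1309.7922.

[19] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686.

[20] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, "On the nonconvergence of the DFP method," arXiv:2608.21708.

[21] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.

[22] G. Glaeser, "Étude de quelques algèbres tayloriennes," *J. Analyse Math.*, vol. 6, 1958.
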